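\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sg}{\mathsf{subG}}

\title{\LARGE\bf A Short Proof of Shared Subspace Recovery\\ from Limited Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
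Linear regressions that are each underdetermined can still reveal, when taken
together, a subspace containing all of their parameters. Rui, Horel and Dahleh
estimate this subspace from the principal components of truncated least squares
solutions and prove a finite sample error bound. In this paper, we give a short
and self-contained proof of their theorem. It needs no integration over the
orthogonal group, no Davis--Kahan theorem, and no quoted result on sample
covariance matrices or smallest singular values. The main observation is that
one scalar, which never has to be evaluated, controls both the spectral gap and
the sampling fluctuations. The argument also gives more. With $T\le d$
observations per system in dimension $d$, the factor $d^2/T^2$ in the original
bound becomes $d/T$.
\end{abstract}

\section{Introduction}

Records of patients or customers typically cover a large population but say
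little about any one of its members. A basic model for such data consists of
$N$ regressions
\[
  Y_i=X_i\beta_i+w_i,\qquad X_i\in\R^{T\times d},\qquad i=1,\dots,N.
\]
If $T<d$, no parameter $\beta_i$ is determined by its own data. If all the
parameters belong to one $r$-dimensional subspace, however, the population can
be used to learn that subspace, which leaves only $r$ unknowns per system.

Rui, Horel and Dahleh \cite{rui} do this by solving each regression with the
pseudoinverse, discarding the ill-conditioned systems, and computing principal
components. Their main theorem \cite[Thm.~5.1]{rui} bounds the largest angle
between the resulting subspace and the true one. Its proof identifies the law
of a random row space and computes a covariance matrix exactly from the fourth
moments of a Haar orthogonal matrix. It then invokes the Davis--Kahan theorem,
a concentration theorem for sample covariances, and the Rudelson--Vershynin
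theorem on smallest singular values. How much of this does the result require?

We show that symmetry, Markov's inequality and Weyl's inequality suffice. Let
$P$ be the projection onto the row space of a design matrix, set to zero if the
system is discarded, and let $\kappa=\E[P_{11}^2]$. A rotation by $45^\circ$
shows that the spectral gap is at least of order $\kappa$. The variance of the
sample covariance in any direction is at most of order $\kappa/N$. The error is
therefore of order $\sqrt{d/(\kappa N)}$, and the trace of $P$ gives the
required lower bound on $\kappa$. The regimes $T\le d$ and $T>d$ are handled
together.

\subsection{Related Work}

\paragraph{Shared linear representations.}
The closest work is \cite{rui}, which contains the only earlier proof of the
theorem that we know of. We keep its model, its estimator, and its plan of
comparing a sample covariance matrix with its mean, but we use none of its
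lemmas. Section~\ref{sec:comparison} compares the two proofs. Other spectral
estimators are analyzed in \cite{tripuraneni,duchi,niu}, and \cite{cai} obtains
minimax rates for whitened least squares when $T\gtrsim d$. Those results do
not cover the truncated estimator. Without noise and truncation, the problem
becomes one of covariance estimation from random projections, as studied in
\cite{azizyan}.

\paragraph{Smallest singular values.}
The theorem of Rudelson and Vershynin \cite{rudelson} holds for general
sub-Gaussian entries. For Gaussian entries, bounds like our
Lemma~\ref{lem:threshold} are known with better constants
\cite{chen,burgisser}. Our proof tests the pseudoinverse on a random vector.
This idea is due to Sankar, Spielman and Teng \cite{sankar}, and B\"urgisser
and Cucker \cite[Prop.~3.1]{burgisser} extended it to rectangular matrices. Our
only change is to replace their spherical cap and Stirling estimates with one
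Chernoff bound.

\paragraph{Concentration and perturbation.}
The net argument, the Gaussian linearization of a square and the
Bernstein-type expansion in Lemma~\ref{lem:concentration} are textbook devices
\cite{vershynin,wainwright}. Rotating by $45^\circ$ is a classical way to
relate moments of rotationally invariant distributions. Our last step pairs
sample eigenvectors with population eigenvalues, an idea that appears in the
work of Yu, Wang and Samworth \cite{yu}.

\section{Preliminaries}

\subsection{General notations}

Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral
norm of a matrix, $e_1,e_2,\dots$ are the coordinate vectors, and $M^\dagger$
is the Moore--Penrose pseudoinverse of $M$. The symbol $\lesssim$ hides an
absolute constant. For symmetric matrices $M,M'$ with eigenvalues listed in
decreasing order, Weyl's inequality \cite[Cor.~III.2.6]{bhatia} states that
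\begin{equation}\label{eq:weyl}
  \max_j|\lambda_j(M)-\lambda_j(M')|\le\norm{M-M'}.
\end{equation}

\subsection{Subspaces}

Let $\Pi_\cA$ be the orthogonal projection onto a subspace $\cA$. We compare
subspaces of equal dimension through the sine of their largest principal angle,
which is \cite[Sec.~VII.1]{bhatia}
\[
  \norm{\sin\Theta(\cA,\cB)}=\norm{\Pi_\cA-\Pi_\cB}\le1 .
\]

\subsection{Random variables}

A random vector $Z$ belongs to $\sg(\sigma^2)$ if
$\E e^{\ip aZ}\le e^{\sigma^2\norm a^2/2}$ for every vector $a$. Equality in
law is denoted by $\eqd$. A standard normal variable $\gamma$ satisfies
$\E e^{t\gamma}=e^{t^2/2}$. A chi-squared variable with $k$ degrees of freedom
satisfies $\E e^{t\chi_k^2}=(1-2t)^{-k/2}$ for $t<1/2$.

\section{Model}

Our assumptions are those of \cite{rui}. Let $1\le r\le d$, and let the
orthonormal columns of $B_0\in\R^{d\times r}$ span the unknown subspace
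$\cB_0$. The data are the pairs $(X_i,Y_i)$, where
\[
  Y_i=X_iB_0\phi_i+w_i,\qquad i=1,\dots,N.
\]
The entries of $X_i\in\R^{T\times d}$ are i.i.d.\ standard normal. The vectors
$\phi_i\in\sg(\sigma_\phi^2)$ and $w_i\in\sg(\sigma_w^2)$ have mean zero and
covariances $\sigma_\phi^2I_r$ and $\sigma_w^2I_T$, with $\sigma_\phi>0$. The
$3N$ objects $X_i,\phi_i,w_i$ are independent.

\section{Three-Step Estimator}\label{sec:estimator}

Fix a threshold $s>0$. The truncated estimator of \cite{rui} proceeds as
follows.
\begin{enumerate}
\item Compute $\bar\beta_i=A_iY_i$, where
  $A_i=X_i^\dagger\,\mathbf 1\{\norm{X_i^\dagger}\le s\}$.
\item Let $\hat\cB$ be the span of $r$ leading eigenvectors of
  $\hat\Sigma=\frac1N\sum_{i}\bar\beta_i\bar\beta_i^\T$, with ties broken
  arbitrarily. These are the leading left singular vectors of
  $[\bar\beta_1\cdots\bar\beta_N]$.
\item Refit each regression by least squares over $\hat\cB$.
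\end{enumerate}
The theorem concerns $\hat\cB$, so the third step plays no role below. With
$P_i=A_iX_i$, the first step reads
\begin{equation}\label{eq:first-step}
  \bar\beta_i=P_iB_0\phi_i+A_iw_i .
\end{equation}
A system is retained with probability $p_s=\P[\norm{X_i^\dagger}\le s]>0$. In
that case $P_i$ is the orthogonal projection onto the row space of $X_i$, which
has dimension $\min(T,d)$ almost surely. Otherwise $P_i=0$. In both cases,
$P_iA_i=A_i$ and $\norm{A_i}\le s$.

\section{Results}

\subsection{Sample complexity}

The natural scale for the threshold is $1/\Delta$, where
\[
  \Delta=\begin{cases}
    \sqrt d-\sqrt{T-1}&\text{if }T\le d,\\
    \sqrt T-\sqrt d&\text{if }T>d.
  \end{cases}
\]

\begin{theorem}\label{thm:main}
For every $s>0$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  \norm{\sin\Theta(\hat\cB,\cB_0)}
  \le70\left(1+\frac{s^2\sigma_w^2}{\sigma_\phi^2}\right)
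  \max\left(\frac dT,1\right)\sqrt{\frac{d+\log(2/\delta)}{p_sN}} .
\end{equation}
Moreover, $p_s\ge1-9/(s\Delta)$.
\end{theorem}

Appendix~\ref{app:design} establishes two facts about a single design matrix,
and Appendix~\ref{app:proof} derives the theorem from them. The main result of
\cite{rui} is an immediate consequence.

\begin{corollary}[{\cite[Thm.~5.1]{rui}}]\label{cor:rui}
Let $10/\Delta\le s\lesssim1/\Delta$. For every $0<\delta<1$, with probability
at least $1-\delta$,
\begin{equation}\label{eq:rui}
  \norm{\sin\Theta(\hat\cB,\cB_0)}
  \lesssim\left(1+\frac{\sigma_w^2/\sigma_\phi^2}{\Delta^2}\right)
  \max\left(\frac{d^2}{T^2},1\right)\sqrt{\frac dN\log\frac2\delta}.
\end{equation}
\end{corollary}

\begin{proof}
In \eqref{eq:main} we have $p_s\ge1/10$, $\max(d/T,1)\le\max(d^2/T^2,1)$ and
$d+\log(2/\delta)\le3d\log(2/\delta)$.
\end{proof}

For $T\le d$, the number of systems that \eqref{eq:main} requires for a given
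accuracy is smaller by a factor $(d/T)^2$ than the number required by
\eqref{eq:rui}. The confidence term $\log(2/\delta)$ is also added to $d$
instead of multiplying it.

\paragraph{Choice of threshold.}
The hypothesis on $s$ is written $s=\Omega(1/\Delta)$ in \cite{rui}, and the
proof there takes $s$ to be a sufficiently large constant multiple of this
scale. Corollary~\ref{cor:rui} makes that meaning explicit. For arbitrary $s$,
the proof in \cite{rui} gives a bound proportional to
$(1+s^2\sigma_w^2/\sigma_\phi^2)/p_s$, which \eqref{eq:main} also implies.

An upper limit on $s$ is in fact necessary for \eqref{eq:rui}. Take $d=2$,
$T=r=1$ and $s=2N^2$, and let $\phi_i,w_i$ be random signs. A retained
$\bar\beta_i$ is parallel to the row $X_i$, and its length is within $1$ of
$1/\norm{X_i}$. Consider the event that $X_1$ has length between $N^{-2}/2$ and
$N^{-2}$ and makes an angle of at least $\pi/4$ with $\cB_0$, while all other
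rows have length at least $1/N$. It has probability $\gtrsim N^{-4}$. On this
event, $\norm{\bar\beta_1}^2\ge(N^2-1)^2$ and
$\sum_{i\ge2}\norm{\bar\beta_i}^2\le N(N+1)^2$. Thus $\hat\cB$ aligns with
$X_1$ as $N$ grows, and the error eventually exceeds $1/2$. This is
incompatible with \eqref{eq:rui} at $\delta=N^{-5}$.

\subsection{Comparison with related work}\label{sec:comparison}

Each of the four main ingredients of the proof in \cite{rui} is removed or
replaced with a direct argument.
\begin{itemize}
\item \emph{Spectral gap.} In \cite{rui}, the row space is shown to be uniform
  on the Grassmannian conditionally on retention. The covariance is then
  computed from Haar moment formulas \cite[Lemma~2.22]{meckes}, with a separate
  case for $T>d$. Here the gap comes from $(x-y)^2\le x^2+y^2$ for $x,y\ge0$.
  No moment is evaluated, and we do not condition on retention.
\item \emph{Concentration.} In \cite{rui}, the estimates are shown to be
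  sub-Gaussian by conditioning on the design, and
  \cite[Prop.~2.1]{vershynin12} is applied. We condition in the same way, but
  keep the factor $\norm{P_iu}$ in the direction $u$ and apply a Chernoff bound
  directly. The variance then involves the same $\kappa$ as the gap, which
  accounts for the improvement to $d/T$.
\item \emph{Perturbation.} The population covariance has only two distinct
  eigenvalues, so Weyl's inequality and the triangle inequality replace the
  Davis--Kahan theorem.
\item \emph{Retention probability.} A tail bound for a ratio of two chi-squared
  variables replaces \cite[Thm.~1.1]{rudelson}.
\end{itemize}

\section{Conclusion}

The guarantee of Rui, Horel and Dahleh follows, in a stronger form, from
orthogonal invariance and scalar Chernoff bounds. Gaussianity is needed only to
estimate $p_s$. The proof of \eqref{eq:main} applies unchanged to i.i.d.\
full-rank designs whose law is invariant under right multiplication by
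orthogonal matrices, provided $p_s>0$. We do not claim that the rate is
optimal. In particular, it does not exploit a small value of $r$.

\appendix

\section{The pseudoinverse of a Gaussian design}\label{app:design}

We drop the index $i$ whenever a single system is involved, and we set
$m=\min(T,d)$, $n=\max(T,d)$ and $k=n-m+1$.

\begin{lemma}\label{lem:symmetry}
Let $d\ge2$. The numbers
\[
  \kappa=\E\big[\ip u{Pu}^2\big],\qquad
  \rho=\E\big[\ip v{Pu}^2\big],\qquad
  \nu=\E\big[\norm{A^\T u}^2\big]
\]
are the same for all orthonormal pairs $u,v\in\R^d$, and
$\E[\ip u{Pu}\ip v{Pu}]=0$. Furthermore,
\[
  \rho\le\kappa/2\qquad\text{and}\qquad\kappa\ge p_s\,m^2/d^2 .
\]
\end{lemma}

\begin{proof}
Let $Q$ be an orthogonal matrix whose first two columns are $u$ and $v$.
Replacing $X$ with $XQ\eqd X$ leaves $\norm{X^\dagger}$ unchanged and turns
$(A,P)$ into $(Q^\T A,Q^\T PQ)$. Hence all four expectations take the same
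values at $(u,v)$ as at $(e_1,e_2)$. The mixed one changes sign with $v$, so it
is zero.

For the pair $u,v=(e_1\pm e_2)/\sqrt2$ we have $\ip v{Pu}=(P_{11}-P_{22})/2$.
The diagonal entries of $P$ are nonnegative, so
$4\rho\le\E[P_{11}^2+P_{22}^2]=2\kappa$. Finally, the Cauchy--Schwarz
inequality gives
\[
  p_sm^2=\E\big[(\tr P)^2\big]\le d\sum_{j=1}^d\E[P_{jj}^2]=d^2\kappa .
  \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:threshold}
For every $s>0$, we have $\P[\norm{X^\dagger}>s]\le(9/(s\Delta))^k$.
\end{lemma}

\begin{proof}
Transposing if necessary, we may assume that $X$ is $m\times n$. It has full
row rank almost surely. The vector $X^\dagger e_1$ lies in the row space, has
inner product $1$ with the first row, and is orthogonal to the other $m-1$
rows. Thus $\norm{X^\dagger e_1}^{-2}$ is the squared distance from the first
row to the span of the others, which has law $\chi_k^2$. By orthogonal
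invariance, any unit vector in place of $e_1$ gives the same law. For a
standard Gaussian vector $g\in\R^m$ independent of $X$, it follows that
$\norm{X^\dagger g}^2\eqd\chi_m^2/\chi_k^2$, with independent numerator and
denominator. Markov's inequality with $2t=k/(m+k)$ yields
\begin{align*}
  \P\big[\norm{X^\dagger g}^2>s^2k\big]
  &\le\E e^{t(\chi_m^2-s^2k\chi_k^2)}\\
  &=\Big(1+\frac km\Big)^{m/2}\Big(1+\frac{s^2k^2}{m+k}\Big)^{-k/2}
  \le\Big(\frac{2e}{s^2\Delta^2}\Big)^{k/2}.
\end{align*}
The last step uses $m+k\le2n$ and $\Delta\le\sqrt n-\sqrt{m-1}\le k/\sqrt n$.

On the other hand, $\norm{X^\dagger g}\ge\norm{X^\dagger}\,|\gamma|$, where
$\gamma$ is the component of $g$ along a top right singular vector of
$X^\dagger$. Given $X$, this component is standard normal, so
$(\sqrt k+x)^2/2\le k+x^2$ implies
\[
  \P\big[\,|\gamma|\ge\sqrt k\;\big|\;X\big]
  =\sqrt{\frac2\pi}\int_0^\infty e^{-(\sqrt k+x)^2/2}\,dx
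  \ge\frac{e^{-k}}{\sqrt2}.
\]
Therefore
\[
  \P[\norm{X^\dagger}>s]
  \le\sqrt2\,e^k\,\P\big[\norm{X^\dagger g}^2>s^2k\big]
  \le\Big(\frac{2e^{3/2}}{s\Delta}\Big)^k,
\]
and $2e^{3/2}<9$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The error is zero when $r=d$, so in proving \eqref{eq:main} we assume
$1\le r<d$. Let $\kappa,\rho,\nu$ be as in Lemma~\ref{lem:symmetry}, and put
$\Sigma=\E\hat\Sigma$ and $L^2=\sigma_\phi^2+s^2\sigma_w^2$.

\begin{lemma}\label{lem:gap}
We have $\Sigma=\lambda\Pi_{\cB_0}+\mu I_d$ for some $\mu\in\R$ and some
$\lambda\ge\sigma_\phi^2\kappa/2$.
\end{lemma}

\begin{proof}
Fix a unit vector $u$. Each column $b$ of $B_0$ can be written as
$b=cu+\sqrt{1-c^2}\,v$, where $c=\ip bu$ and $v$ is a unit vector orthogonal to
$u$. Lemma~\ref{lem:symmetry} then gives
$\E[\ip b{Pu}^2]=(\kappa-\rho)\ip bu^2+\rho$. Using \eqref{eq:first-step} and
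summing over the columns,
\begin{align*}
  \E\big[\ip u{\bar\beta}^2\big]
  &=\sigma_\phi^2\,\E\big[\norm{B_0^\T Pu}^2\big]
    +\sigma_w^2\,\E\big[\norm{A^\T u}^2\big]\\
  &=\sigma_\phi^2(\kappa-\rho)\ip u{\Pi_{\cB_0}u}
    +\sigma_\phi^2r\rho+\sigma_w^2\nu .
\end{align*}
A symmetric matrix is determined by its quadratic form on unit vectors. The
claim follows with
$\lambda=\sigma_\phi^2(\kappa-\rho)\ge\sigma_\phi^2\kappa/2$.
\end{proof}

\begin{lemma}\label{lem:concentration}
For $0<\eps\le4$,
\[
  \P\big[\norm{\hat\Sigma-\Sigma}>2L^2\kappa\eps\big]
  \le2\cdot9^d\,e^{-N\kappa\eps^2/32}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$. For one system, let $\xi=\ip u{\bar\beta}/L$ and
$q=\norm{Pu}^2=\ip u{Pu}$, so that $0\le q\le1$ and $\E[q^2]=\kappa$. By
\eqref{eq:first-step} and $PA=A$,
\[
  L\xi=\ip{B_0^\T Pu}{\phi}+\ip{A^\T Pu}{w},
\]
where $\norm{B_0^\T Pu}^2\le q$ and $\norm{A^\T Pu}^2\le s^2q$. Hence
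$\xi\in\sg(q)$ conditionally on $X$. If $q>0$, an independent standard normal
variable $\gamma$ gives
\[
  \E\big[e^{\xi^2/(4q)}\mid X\big]
  =\E\big[e^{\gamma\xi/\sqrt{2q}}\mid X\big]
  \le\E e^{\gamma^2/4}=\sqrt2<\tfrac32 .
\]
Comparing power series shows that $e^{zy}\le1+zy+z^2(e^y-1)$ for $|z|\le1$ and
$y\ge0$. For $|t|\le1/4$, we take $z=4tq$ and $y=\xi^2/(4q)$ to get
\[
  \E\big[e^{t\xi^2}\mid X\big]\le1+t\,\E[\xi^2\mid X]+8t^2q^2 .
\]
This also holds if $q=0$, since then $\xi=0$. Averaging over $X$ and using
$1+x\le e^x$, we obtain $\E e^{t(\xi^2-\E[\xi^2])}\le e^{8\kappa t^2}$. The $N$
systems are independent, so Markov's inequality with $t=\pm\eps/16$ yields
\begin{equation}\label{eq:one-direction}
  \P\big[\,|\ip u{(\hat\Sigma-\Sigma)u}|>L^2\kappa\eps\big]
  \le2e^{-N\kappa\eps^2/32}.
\end{equation}

Now let $\mathcal U$ be a maximal $1/4$-separated subset of the unit sphere.
The open balls of radius $1/8$ around its points are disjoint and lie in a ball
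of radius $9/8$, so $|\mathcal U|\le9^d$. Every unit vector $x$ is within $1/4$
of some $u\in\mathcal U$, and then $|\ip x{Mx}-\ip u{Mu}|\le\norm M/2$ for any
symmetric $M$. Hence $\norm M\le2\max_{u\in\mathcal U}|\ip u{Mu}|$. The lemma
follows from \eqref{eq:one-direction} by a union bound over $\mathcal U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde\Sigma=\lambda\Pi_{\hat\cB}+\mu I_d$. By Lemma~\ref{lem:gap}, this
matrix is obtained from $\hat\Sigma$ by keeping the eigenvectors and replacing
the ordered eigenvalues with those of $\Sigma$. Weyl's inequality
\eqref{eq:weyl} thus gives
$\norm{\tilde\Sigma-\hat\Sigma}\le\norm{\hat\Sigma-\Sigma}$, and so
\begin{equation}\label{eq:perturbation}
  \frac{\sigma_\phi^2\kappa}2\,\norm{\Pi_{\hat\cB}-\Pi_{\cB_0}}
  \le\lambda\norm{\Pi_{\hat\cB}-\Pi_{\cB_0}}
  =\norm{\tilde\Sigma-\Sigma}
  \le2\norm{\hat\Sigma-\Sigma}.
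\end{equation}
Choose
\[
  \eps=\sqrt{\frac{32\,(d\log9+\log(2/\delta))}{\kappa N}} .
\]
If $\eps\le4$, then Lemma~\ref{lem:concentration} and \eqref{eq:perturbation}
show that, with probability at least $1-\delta$,
\[
  \norm{\Pi_{\hat\cB}-\Pi_{\cB_0}}\le8\eps L^2/\sigma_\phi^2 .
\]
If $\eps>4$, the same inequality always holds, because its left side is at most
$1$. Substituting $\kappa\ge p_sm^2/d^2$ and $8\sqrt{32\log9}<70$ proves
\eqref{eq:main}.

The bound $p_s\ge1-9/(s\Delta)$ is trivial if $s\Delta\le9$. Otherwise it
follows from Lemma~\ref{lem:threshold}, since $k\ge1$.
\end{proof}

\end{document}
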